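# Distribution function estimation on the circle with a data-dependent origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function on the circle requires an origin, and Klar, Milošević and Obradović proposed to select it by minimizing an estimate of the integrated variance. The same data then choose the target and estimate it. This paper determines the first-order cost of this double use. The cost is never positive: uniformly over all distributions, the mean integrated squared error is at most that of the best fixed origin plus $o(1/n)$. The estimated origin is strictly better than the best fixed origin exactly when the distribution has at least three intrinsic means. We give the gain in closed form for three means, and show that its largest possible value is one half of the risk, attained at the uniform distribution.

The results extend to the Fejér estimator and imply asymptotic minimaxity among all rules for choosing an origin and an estimator. The proof rests on an identity that links a selected Gaussian variable to the probability that a tournament has no winner.

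## 1 Introduction

Kuiper (1960) and Watson (1961) constructed goodness-of-fit tests that do not depend on where the circle is cut. For the estimation of a cumulative distribution function (CDF), the cut is part of the target. Di Marzio et al. (2012) discussed its influence on smooth CDF estimators, which were studied for general kernels by Ameijeiras-Alonso and Gijbels (2024).

Klar et al. (2024) introduced an estimator based on Fejér polynomials. At a fixed origin $\theta$, its mean integrated squared error has leading term $C(\theta)/n$, and $C$ varies almost threefold in one of their examples. They therefore choose the origin by minimizing the empirical version of $C$. Their expansions concern a fixed origin, and the effect of estimating it is examined by simulation.

The purpose of this paper is to find out how much is lost relative to an oracle who knows the best origin. Let $R_n(P)$ be the risk of the empirical CDF at the estimated origin, and let $C_*(P)=\min_\theta C(\theta)$. We prove that

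$$\sup_P\{nR_n(P)-C_*(P)\}\to0,$$

where $P$ ranges over all distributions on the circle. For each fixed $P$, moreover, $nR_n(P)$ converges. The limit is strictly below $C_*(P)$ if and only if $P$ has at least three intrinsic means.

Subsection 1.1 reviews related work, and Section 2 connects optimal origins with intrinsic means. Section 3 contains the main results. Fejér smoothing is treated in Section 4 and minimaxity in Section 5. Examples and remarks follow, and three auxiliary lemmas are proved in an appendix.

### 1.1 Overview of results on intrinsic means and on estimation after selection

Uniqueness and limit laws for intrinsic means on the circle were studied by McKilliam et al. (2012), Charlier (2013) and Hotz and Huckemann (2015). Convergence can be arbitrarily slow, and Hundrieser et al. (2024) showed that the mean cannot be estimated uniformly well near distributions with several means. Since an optimal origin lies opposite an intrinsic mean, our uniform bound cannot come from consistency of the estimated origin.

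The closest earlier result is due to Nakabayashi (2026). He proves asymptotic normality of the gradient of the Fréchet function at the sample mean, for a fixed distribution with a unique mean and a locally $C^{1,\alpha}$ Fréchet function. By Remark 2 below, this gradient is precisely the part of our loss that depends on the origin. On the circle, we remove both assumptions and obtain a bound that is uniform in $P$. Miyazaki (2026) allows several means and uses the fluctuations of the Fréchet function to construct confidence sets for them. We need these fluctuations jointly with those of the gradient.

Selection usually makes estimation harder. For example, the largest of $k$ independent normal observations with unit variance estimates the mean of its own population with mean squared error $1$ if $k=2$, but can do worse if $k\ge3$; see Sackrowitz and Samuel-Cahn (1986) for this problem. On the circle, the same threshold appears with the opposite sign.

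## 2 Optimal origins and intrinsic means

We measure angles in turns and identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. In radians, all risks are multiplied by $2\pi$. Let $d$ be the arc distance, and let $X,X',X_1,\dots,X_n$ be independent with distribution $P$. Write $\mathbb P_n$ for the empirical distribution.

Put $x^\theta=(x-\theta)\bmod 1\in[0,1)$ and $F^\theta(t)=P(X^\theta\le t)$, and let $F_n^\theta$ be the empirical version. A *procedure* consists of a data-dependent origin $\tilde\theta$ and an estimator $\tilde F$. It is compared with the true CDF at the origin actually used:

$$R(P;\tilde\theta,\tilde F)=E\int_0^1\big(\tilde F(t)-F^{\tilde\theta}(t)\big)^2dt .$$

For fixed $\theta$, the risk of $F_n^\theta$ is $C(\theta)/n$, where $C(\theta)=\int_0^1F^\theta(1-F^\theta)$. Let $\hat\theta_n$ be any measurable minimizer of $C_n(\theta)=\int_0^1F_n^\theta(1-F_n^\theta)$, and set $R_n(P)=R(P;\hat\theta_n,F_n^{\hat\theta_n})$.

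The *intrinsic means* of $P$ are the minimizers of the Fréchet function $V(\mu)=E\,d(X,\mu)^2$. Define

$$V_*=\min V,\qquad W=\tfrac12E\big[d(X,X')(1-d(X,X'))\big].$$

It is convenient to work on the quantile scale. Let $\mathcal Q$ be the class of nondecreasing right-continuous functions $Q:[0,1)\to[0,1]$. For $Q\in\mathcal Q$ with integral $\bar Q$, put

$$\xi_s=Q+\mathbf 1_{[0,s)}-\bar Q-s,\qquad v(s)=\int_0^1\xi_s^2 .$$

Each $\xi_s$ has integral zero. Since $\xi_0=\xi_1$, we regard $s$ as a point of $\mathbb T$. The function $v$ is continuous; let $v_*$ be its minimum and $M$ its set of minimizers. If $A=[s,t)$ is a positively oriented arc of length $p$, then

$$\xi_t-\xi_s=\mathbf 1_A-p,\qquad v(t)-v(s)=p(1-p)+2\int_A\xi_s. \tag{1}$$

With $P$ we associate $Q(u)=\inf\{x:P[0,x]>u\}$ and $s(\theta)=P[0,\theta)$. Writing $X=Q(U)$ with $U$ uniform, we have

$$X^\theta-EX^\theta=\xi_{s(\theta)}(U),\qquad EX^\theta=\bar Q+s(\theta)-\theta. \tag{2}$$

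Part b) of the following result restates the known description of intrinsic means by cuts of least variance (cf. Hotz and Huckemann, 2015).

**Proposition 1.**

a) *$C(\theta)=W+\operatorname{Var}X^\theta$.*

b) *We have $v_*=V_*$, and $s\mapsto\bar Q+s$ maps $M$ bijectively onto the set of intrinsic means. For $s\in M$, the antipode $\theta$ of $\bar Q+s$ satisfies $s(\theta)=s$ in $\mathbb T$ and $EX^\theta=1/2$. In particular, $C_*=W+V_*$.*

c) *$V_*\le W\le1/12$, with equalities for the uniform distribution.*

*Proof.* The variable $\delta=|X^\theta-X'^\theta|$ equals $d$ or $1-d$, where $d=d(X,X')$. Hence $\delta=d(1-d)+\delta^2$. Since $C(\theta)=E\delta/2$ and $\operatorname{Var}X^\theta=E\delta^2/2$, part a) follows.

As $\xi_s(U)\equiv X-\bar Q-s$ modulo 1, we have $V(\bar Q+s)\le v(s)$. Conversely, if $\theta$ is the antipode of $\mu$, then

$$V(\mu)=E(X^\theta-\tfrac12)^2=v(s(\theta))+(EX^\theta-\tfrac12)^2 .$$

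Thus $v_*=V_*$, and $\bar Q+M$ consists of intrinsic means. If $\mu$ is an intrinsic mean, the display gives $s(\theta)\in M$ and $EX^\theta=1/2$. By (2), $\mu=\bar Q+s(\theta)$, which proves b).

The average of $\delta^2$ over $\theta$ is $d^2(1-d)+(1-d)^2d=d(1-d)$. So $\operatorname{Var}X^\theta$ has average $W$, and $V_*\le W$. Finally, the Fourier series of $x(1-x)$ gives

$$W=\frac1{12}-\sum_{k\ge1}\frac{|\phi_k|^2}{2\pi^2k^2},\qquad \phi_k=Ee^{-2\pi ikX}.$$

For the uniform distribution, $V\equiv1/12$. ∎

Define $S_n(\theta)=n^{-1/2}\sum_i(X_i^\theta-EX^\theta)$. The function $\sqrt n(F_n^\theta-F^\theta)$ has integral $-S_n(\theta)$, and a change of origin only rotates it and adds a constant. As in Watson (1961), it follows that

$$n\int_0^1(F_n^\theta-F^\theta)^2=\Omega_n+S_n(\theta)^2,$$

where $\Omega_n$ does not depend on $\theta$. Taking expectations at a fixed $\theta$ gives $E\Omega_n=W$. Therefore,

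$$nR_n(P)-C_*(P)=E\,S_n(\hat\theta_n)^2-V_*. \tag{3}$$

**Remark 2.** By Proposition 1 applied to $\mathbb P_n$, one may take $\hat\theta_n$ opposite a sample intrinsic mean $\hat\mu_n$. The $X_i^{\hat\theta_n}$ then have average $1/2$, so

$$S_n(\hat\theta_n)=\tfrac12\sqrt n\,V'(\hat\mu_n),$$

where $V'$ is the left derivative. Under uniformity this vanishes. Hence $R_n=1/(12n)$ for every $n$, whereas every fixed origin has risk $1/(6n)$.

## 3 Risk of the estimator with data-dependent origin

### 3.1 A Gaussian selection identity

Let $(Y_j,Z_j)_{1\le j\le k}$ be centered and jointly Gaussian, and assume that

$$\operatorname{Var}Y_j=v,\qquad \operatorname{Cov}(Y_j-Y_i,Z_j-Z_i)=0\qquad\text{for all }i,j. \tag{4}$$

The second condition says that $a_{ij}=\operatorname{Cov}(Y_i,Z_j-Z_i)$ is antisymmetric. Given real numbers $h_j$, let $J$ be the smallest index minimizing $h_j+Z_j$.

For $\lambda\in\mathbb R$, say that *$i$ beats $j$* if

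$$h_i+Z_i<h_j+Z_j+\lambda a_{ij},$$

or if equality holds and $i<j$. By antisymmetry, exactly one of any two indices beats the other. Let $\nu(\lambda)$ be the probability that no index beats all others, that is, that this tournament has no Condorcet winner.

**Theorem 3.** *Under (4),*

$$Ee^{\lambda Y_J}=e^{\lambda^2v/2}\,(1-\nu(\lambda)),\qquad\lambda\in\mathbb R.$$

*Consequently, $EY_J=0$ and*

$$EY_J^2=v-2\lim_{\lambda\to0}\nu(\lambda)/\lambda^2\le v. \tag{5}$$

*If $k\le2$, then $Y_J\sim N(0,v)$.*

*Proof.* The change of measure with density $\exp(\lambda Y_i-\lambda^2v/2)$ shifts each $Z_j$ by $\lambda\operatorname{Cov}(Y_i,Z_j)$. Hence

$$E\big[e^{\lambda Y_i}\mathbf 1\{J=i\}\big]=e^{\lambda^2v/2}\Pr(i\text{ beats all other indices}).$$

The events on the right are disjoint, and summation gives the identity. Since $\nu\ge0$, expansion at $\lambda=0$ gives $EY_J=0$ and (5). For $k\le2$, there is always a winner. ∎

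### 3.2 Covariances at optimal origins

Let $B$ be a Brownian bridge. For right-continuous $g$ of bounded variation, put $\mathbb Gg=-\int_{(0,1)}B\,dg$. Then $\operatorname{Cov}(\mathbb Gg,\mathbb G\tilde g)=\operatorname{Cov}(g(U),\tilde g(U))$. For $Q\in\mathcal Q$, define

$$Y_s=\mathbb G\xi_s,\qquad Z_s=\mathbb G(\xi_s^2).$$

These processes will describe the estimation error and the noise in the selection criterion, respectively. The crucial fact is that they satisfy (4) on $M$, whatever the distribution.

For distinct $s_1,s_2,s_3\in M$ in positive cyclic order, let $A_l=[s_l,s_{l+1})$, with indices modulo 3. Let $p_l$ be the length of $A_l$, and put

$$\Pi=p_1p_2p_3,\qquad \sigma_l^2=\operatorname{Var}\big(\xi_{s_1}(U)\mid U\in A_l\big),\qquad \kappa_l=\Pi+4\sigma_l^2 .$$

**Proposition 4.**

a) *Condition (4) holds, with $v=v_*$, for every finite family of points of $M$.*

b) *For three points as above,*

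$$a_{12}+a_{23}+a_{31}=\operatorname{Cov}(Y_{s_2}-Y_{s_1},Z_{s_3}-Z_{s_1})=-\Pi.$$

*The covariance matrix $\Sigma$ of $(Z_{s_2}-Z_{s_1},Z_{s_3}-Z_{s_2})$ satisfies*

$$\det\Sigma=\Pi\,(p_1\kappa_2\kappa_3+p_2\kappa_1\kappa_3+p_3\kappa_1\kappa_2)>0 .$$

*Proof.* a) By (1), $e=\xi_t-\xi_s$ satisfies $e^2=(1-2p)e+p(1-p)$. Thus

$$\operatorname{Cov}(Y_t-Y_s,Z_t-Z_s)=\int e^2(\xi_s+\xi_t)=(1-2p)\big(v(t)-v(s)\big),$$

which vanishes for $s,t\in M$.

b) The first equality follows from antisymmetry. Write $e_l=\mathbf 1_{A_l}-p_l$. Let $\eta$ be obtained from $\xi_{s_1}$ by subtracting its average on each of the three arcs; starting from $\xi_{s_2}$ or $\xi_{s_3}$ gives the same function.

By (1), the averages of $\xi_{s_l}$ and $\xi_{s_{l+1}}$ on $A_l$ are $-(1-p_l)/2$ and $(1-p_l)/2$. Off $A_l$, we have $\xi_{s_{l+1}}=\xi_{s_l}-p_l$. Hence $\xi_{s_l}+\xi_{s_{l+1}}$ has averages $0,-p_{l+2},p_{l+1}$ on $A_l,A_{l+1},A_{l+2}$, and

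$$g_l:=\xi_{s_{l+1}}^2-\xi_{s_l}^2=2\eta e_l+r_l,\qquad r_l=p_l\big(p_{l+2}\mathbf 1_{A_{l+1}}-p_{l+1}\mathbf 1_{A_{l+2}}\big).$$

This gives $\int e_1(g_1+g_2)=\int_{A_1}r_2=-\Pi$. Further, $\int r_ir_j=\Pi(\delta_{ij}p_i-p_ip_j)=\Pi\int e_ie_j$, so

$$\Sigma_{ij}=\int g_ig_j=\sum_{l=1}^3(\delta_{il}-p_i)(\delta_{jl}-p_j)\,p_l\kappa_l,\qquad i,j\in\{1,2\}.$$

Deleting column $l$ of the $2\times3$ matrix $(\delta_{il}-p_i)$ leaves a minor equal to $\pm p_l$. The Cauchy–Binet formula gives the determinant. ∎

### 3.3 A uniform oracle inequality

By Lemma 10 in Appendix A, $|Y_s|$ almost surely takes the same value at all minimizers of $Z$ over $M$. We denote this value by $T$.

**Theorem 5.** *As $n\to\infty$, with suprema over all distributions on $\mathbb T$,*

$$\sup_P\{nR_n(P)-C_*(P)\}\to0,$$

*and, for every $\lambda\in\mathbb R$,*

$$\sup_P\big\{E\cosh\big(\lambda S_n(\hat\theta_n)\big)-e^{\lambda^2V_*/2}\big\}\to0 .$$

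*For each fixed $P$,*

$$nR_n(P)\to C_*(P)-\Delta(P),\qquad\text{where }\Delta(P)=V_*-ET^2 .$$

*Proof.* Point masses show that both suprema are nonnegative. Take any sequence of distributions $P^{(n)}$, with associated $Q_n,\xi_{n,s},v_n,s_n(\cdot)$, and any subsequence of it. Define

$$\Gamma_n=\Big\{\Big(s_n(\theta),\sqrt n\,\big[v_n(s_n(\theta))-\min v_n\big]\Big):\theta\in\mathbb T\Big\}\subset\mathbb T\times[0,\infty].$$

We use Helly's theorem and the compactness of the space of nonempty closed subsets of a compact metric space. Along a further subsequence, $Q_n\to Q\in\mathcal Q$ in $L^1$, and $\Gamma_n$ converges in Hausdorff distance to a compact set $\Gamma$.

By Proposition 1 b), each $\Gamma_n$ contains a point with second coordinate zero, and so does $\Gamma$. Since $v_n\to v$ uniformly, every $(s,h)\in\Gamma$ with $h<\infty$ has $s\in M$. Thus $\Gamma$ is admissible in the sense of Lemma 10.

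Realize the samples on the probability space of Lemma 9, and set

$$Y_s^n=\mathbb G_n\xi_{n,s},\qquad Z_s^n=\mathbb G_n(\xi_{n,s}^2)-n^{-1/2}(Y_s^n)^2 .$$

By that lemma, $Y^n\to Y$ and $Z^n\to Z$ uniformly, almost surely. For $s=s_n(\theta)$, we have $S_n(\theta)=Y_s^n$, and the sample variance of the $X_i^\theta$ equals $v_n(s)+n^{-1/2}Z_s^n$.

By Proposition 1 a) for $\mathbb P_n$, the origin $\hat\theta_n$ therefore corresponds to a minimizer of $h+Z_s^n$ over $\Gamma_n$. Lemma 10 b) yields $|S_n(\hat\theta_n)|\to T(\Gamma)$ almost surely. The tail bound in Lemma 9 gives uniform integrability, so Lemma 10 c) implies

$$\lim E\,S_n(\hat\theta_n)^2\le v_*,\qquad \lim E\cosh\big(\lambda S_n(\hat\theta_n)\big)\le e^{\lambda^2v_*/2}.$$

Since $V_*(P^{(n)})\to v_*$ and the subsequence was arbitrary, the first two assertions follow from (3).

If $P^{(n)}=P$ for all $n$, then $\Gamma\supset M\times\{0\}$ by Proposition 1 b). Points with $h>0$ then cannot be minimizers. Hence $T(\Gamma)=T$ for every subsequential limit $\Gamma$, which proves the last assertion. ∎

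### 3.4 The gain over the best fixed origin

Suppose that $P$ has exactly three intrinsic means. By Proposition 1 b), the $p_l$ are then the lengths of the arcs between their antipodes, and $\sigma_l^2$ is the conditional variance of $X$ on the $l$th of these arcs, viewed as an interval.

**Theorem 6.** *Let $P$ be any distribution on $\mathbb T$.*

a) *If $P$ has at most two intrinsic means, then $\Delta(P)=0$. Otherwise, $\Delta(P)>0$.*

b) *If $P$ has exactly three intrinsic means, then*

$$\Delta(P)=\frac{(p_1p_2p_3)^{3/2}}{2\pi\,(p_1\kappa_2\kappa_3+p_2\kappa_1\kappa_3+p_3\kappa_1\kappa_2)^{1/2}} .$$

c) *We have $\Delta(P)\le C_*(P)/2$. Apart from point masses, where both sides vanish, equality holds if and only if $P$ is uniform.*

*Proof.* a) The first statement is the case $k\le2$ of Theorem 3. The second is Lemma 11 in Appendix B.

b) Apply Theorem 3 with $h_j=0$, and put $D_l=Z_{s_{l+1}}-Z_{s_l}$. A tournament on three indices has no winner exactly when it is cyclic. Up to a null set, this means that the three numbers $D_l+\lambda a_{l,l+1}$ have the same sign.

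By Proposition 4, their sum is $-\lambda\Pi$. So the event says that $(D_1,D_2)$ lies in a triangle of area $\lambda^2\Pi^2/2$, which shrinks to the origin as $\lambda\to0$. Hence

$$\nu(\lambda)\sim\frac{\lambda^2\Pi^2}{4\pi\sqrt{\det\Sigma}},$$

and (5) gives the formula.

c) By Proposition 1, $\Delta\le V_*\le C_*/2$. The limit in Theorem 5 is the same for every choice of minimizer, so Remark 2 gives equality under uniformity.

Conversely, suppose that equality holds and $P$ is not a point mass. Then $T=0$ almost surely and $\Delta=V_*>0$, so $M$ has at least three points. Assume that $M\ne\mathbb T$. Let $(s,t)$ be a component of its complement, and put $\gamma=Y_t-Y_s$.

By Proposition 4, the continuous function $r\mapsto\operatorname{Cov}(\gamma,Z_r-Z_s)$ vanishes at $s$ and $t$ and is negative elsewhere on $M$. Also,

$$\operatorname{Cov}(\gamma,Y_t)=-\operatorname{Cov}(\gamma,Y_s)=\tfrac12\operatorname{Var}\gamma>0 .$$

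Regress $Y$ and $Z$ on $\gamma$, and fix the residual processes, which are continuous and independent of $\gamma$. As $\gamma\to-\infty$, all minimizers of $Z$ on $M$ approach $\{s,t\}$, and the values of $|Y|$ at them tend to infinity. Thus $\Pr(T>0)>0$, a contradiction.

Therefore $v$ is constant. Differentiating (1) gives $Q(u)=u+\bar Q-1/2$. Since $Q$ takes values in $[0,1]$, it follows that $Q(u)=u$. ∎

## 4 Fejér estimation with data-dependent origin

Let $K_m(y)=\sum_{|k|\le m}\big(1-\frac{|k|}{m+1}\big)e^{2\pi iky}$. The Fejér CDF estimator is

$$\hat F_{m,n}^\theta(t)=\frac1n\sum_{i=1}^n\int_\theta^{\theta+t}K_m(y-X_i)\,dy .$$

The criterion $C_n$ is constant between consecutive observations. In this section, as in Klar et al. (2024), $\hat\theta_n$ is the midpoint of a gap on which $C_n$ is minimal.

**Theorem 7.** *Let $\hat m$ be a possibly data-dependent order with $\hat m\ge m_n$. Assume one of the following:*

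(i) *$\mathcal P$ is the class of all distributions, and $m_n/n\to\infty$;*

(ii) *$\mathcal P$ is the class of densities with $\int f^2\le c$, for a fixed $c$, and $m_n/(\sqrt n\log n)\to\infty$.*

*Then*

$$\sup_{P\in\mathcal P}\ n\,\big|R(P;\hat\theta_n,\hat F_{\hat m,n}^{\hat\theta_n})-R_n(P)\big|\to0 .$$

So the risk statements of Theorems 5 and 6 hold for the Fejér estimator on $\mathcal P$. Case (ii) includes the order $m\asymp n/\log n$ derived by Klar et al. (2024).

*Proof.* Extend $G(x)=\mathbb P_n[0,x)-x$ periodically, and put $H_m=K_m*G-G$. For almost every $t$,

$$\hat F_{m,n}^\theta(t)-F_n^\theta(t)=H_m(\theta+t)-H_m(\theta).$$

Since $H_m$ has integral zero, Parseval's identity gives

$$\int_0^1(\hat F_{m,n}^\theta-F_n^\theta)^2=\sum_{k\ge1}\frac{|\hat\phi_k|^2}{2\pi^2\max(k,m+1)^2}+H_m(\theta)^2, \tag{6}$$

where the $\hat\phi_k$ are the empirical Fourier coefficients. The sum decreases in $m$ and is at most $1/m$. In case (ii), its expectation is at most $c/m^2+1/(mn)$, because $E|\hat\phi_k|^2\le|\phi_k|^2+1/n$.

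To bound the last term, we show that observations cannot accumulate near the selected origin. By Proposition 1 for $\mathbb P_n$, the selected gap contains an origin $\theta_0$ at which the $X_i^{\theta_0}$ have average $1/2$. Move the origin forward across $A=[\theta_0,\theta_0+t)$, and let $p=\mathbb P_n(A)$. The sample variance changes by

$$p(1-p)+2\int_A(x^{\theta_0}-\tfrac12)\,d\mathbb P_n(x)\le p(2t-p).$$

By optimality, $p\le2t$. The backward move gives the same bound, so $\mathbb P_n\{x:d(x,\theta_0)\le t\}\le4t$.

If the gap has length $\ell$, then $d(\hat\theta_n,\theta_0)\le\ell/2$, and no observation is closer than $\ell/2$ to $\hat\theta_n$. Hence $\mathbb P_n\{x:d(x,\hat\theta_n)\le t\}\le8t$ for all $t$. Using $K_m(y)\le\min\{m+1,\,1/(4(m+1)y^2)\}$ for $|y|\le1/2$, we obtain

$$|H_m(\hat\theta_n)|\le8\int_{-1/2}^{1/2}|y|K_m(y)\,dy=O\Big(\frac{\log m}{m}\Big)$$

with an absolute constant. Thus (6), evaluated at $(\hat\theta_n,\hat m)$, has expectation $o(1/n)$ uniformly on $\mathcal P$. Since $\sup_PnR_n(P)$ is bounded, the triangle inequality in $L^2$ concludes the proof. ∎

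## 5 Asymptotic minimaxity

The uniformity in Theorem 5 allows a comparison with all other procedures. The lower bound uses Dirichlet priors, as in the linear case (Phadia, 1973).

**Theorem 8.** *Let $\mathcal P$ be a nonempty set of distributions that is open in total variation. Then*

$$\lim_{n\to\infty}n\inf_{(\tilde\theta,\tilde F)}\sup_{P\in\mathcal P}R(P;\tilde\theta,\tilde F)=\lim_{n\to\infty}n\sup_{P\in\mathcal P}R_n(P)=\sup_{P\in\mathcal P}C_*(P).$$

*Proof.* Theorem 5 gives the upper bound. For the lower bound, fix $P_0\in\mathcal P$ and $\varepsilon>0$. Partition $\mathbb T$ into finitely many arcs, each of which is a single point or has $P_0$-mass at most $\varepsilon$. Let $A_1,\dots,A_k$ be those with positive masses $q_1^0,\dots,q_k^0$.

Put $P_q=\sum_jq_jP_0(\cdot\mid A_j)$, and give $q$ the Dirichlet prior with parameter $\sqrt n\,q^0$. The posterior is Dirichlet with total parameter $n+\sqrt n$, and its mean $\bar q$ tends to $q^0$ in probability.

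Under $P_q$, we have $F^\theta(t)=\sum_jq_jb_j$, where $b_j=P_0(X^\theta\le t\mid X\in A_j)$. At most two of the $b_j$ lie in $(0,1)$, and the corresponding arcs have mass at most $\varepsilon$. The posterior variance of $F^\theta(t)$, multiplied by $n+\sqrt n+1$, is therefore

$$\sum_j\bar q_jb_j^2-\Big(\sum_j\bar q_jb_j\Big)^2\ge F_0^\theta(t)\big(1-F_0^\theta(t)\big)-\frac\varepsilon2-3\sum_j|\bar q_j-q_j^0|,$$

where $F_0^\theta$ belongs to $P_0$. This holds for all $\theta$ and $t$ simultaneously. Hence every procedure has Bayes risk at least $(C_*(P_0)-\varepsilon/2-o(1))/n$.

We may assume $0\le\tilde F\le1$, so that the loss is at most 1. By the gamma representation of the Dirichlet distribution and Chernoff's bound, the prior probability of $P_q\notin\mathcal P$ is $o(1/n)$. The same lower bound therefore holds for the maximal risk over $\mathcal P$. Let $\varepsilon\to0$ and take the supremum over $P_0$. ∎

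For the class of all distributions, the minimax constant is $1/6$ by Proposition 1 c). The empirical CDF at a fixed origin has worst-case constant $1/4$.

## 6 Examples

For the density $1+\cos(2\pi kx)$, Fourier expansion gives

$$V(\mu)=\frac1{12}+\frac{(-1)^k\cos(2\pi k\mu)}{2\pi^2k^2},\qquad C_*=\frac16-\frac5{8\pi^2k^2}.$$

In particular, there are $k$ intrinsic means. For three means and threefold symmetry, Theorem 6 b) reduces to

$$\Delta=\frac1{2\pi\sqrt{27}\,(1+108\sigma^2)} .$$

Here $\sigma^2=1/108-1/(18\pi^2)$ for the above density with $k=3$, and $\sigma^2=0$ for three equally spaced atoms of equal mass. The table evaluates these formulas.

| Distribution | Intrinsic means | $C_*$ | $\lim nR_n$ | Gain |
|---|---|---|---|---|
| $1+\cos2\pi x$ | 1 | 0.1033 | 0.1033 | 0 |
| $1+\cos4\pi x$ | 2 | 0.1508 | 0.1508 | 0 |
| $1+\cos6\pi x$ | 3 | 0.1596 | 0.1376 | 13.8% |
| Three equally spaced atoms | 3 | 0.1481 | 0.1175 | 20.7% |
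| Uniform | all points | 0.1667 | 0.0833 | 50% |

## 7 Concluding remarks

To first order, selecting the origin from the data costs nothing, even where the optimal origin cannot be estimated consistently. Between two optimal origins, the difference of the estimation errors is uncorrelated with the noise that decides between them. With three or more, the tournament of Theorem 3 can have cycles, and these can only lower the risk.

We have not obtained a rate for the remainder in Theorem 5. A second-order expansion would show how the effect of estimating the origin compares with the gain from smoothing.

# Appendix

## A Auxiliary results for subsection 3.3

Write $\|\cdot\|$ for the supremum norm. On a suitable probability space, there are uniform samples $U_{n1},\dots,U_{nn}$ and a Brownian bridge $B$ such that the empirical processes $\alpha_n$ satisfy $\|\alpha_n-B\|\to0$ almost surely (Shorack and Wellner, 1986, Theorem 3.1.1). Put $\mathbb G_ng=n^{-1/2}\sum_i\big(g(U_{ni})-\int g\big)$.

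**Lemma 9.** *Let $Q_n,Q\in\mathcal Q$ with $Q_n\to Q$ in $L^1$. Almost surely, $Y$ and $Z$ are continuous, $\|Y\|\le2\|B\|$, and*

$$\sup_s\big|\mathbb G_n(\xi_{n,s}^r)-\mathbb G(\xi_s^r)\big|\to0,\qquad r=1,2 .$$

*Moreover, $\Pr(\sup_s|\mathbb G_n\xi_{n,s}|>x)\le2e^{-x^2/2}$ for $x>0$.*

*Proof.* Every $\xi_s$ is bounded by 1 in absolute value and has total variation $\operatorname{TV}(\xi_s)\le2$. Hence $\operatorname{TV}(\xi_s^2)\le4$. Integration by parts gives $\mathbb G_ng=-\int\alpha_n(u-)\,dg(u)$. Therefore

$$|\mathbb G_ng-\mathbb Gg|\le\|\alpha_n-B\|\operatorname{TV}(g).$$

For every smooth $b$ vanishing at 0 and 1, we also have

$$|\mathbb Gg|\le\|B-b\|\operatorname{TV}(g)+\|b'\|\,\|g\|_1 .$$

So $\mathbb G$ is pathwise uniformly $L^1$-continuous on classes of uniformly bounded variation. Continuity and convergence now follow from

$$\|\xi_t-\xi_s\|_1\le2d(s,t),\qquad\|\xi_{n,s}-\xi_s\|_1\le2\|Q_n-Q\|_1 .$$

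Finally, $|Y_s|\le2\|B\|$ and $|\mathbb G_n\xi_{n,s}|\le2\|\alpha_n\|$. The tail bound follows from the Dvoretzky–Kiefer–Wolfowitz–Massart inequality $\Pr(\|\alpha_n\|>x)\le2e^{-2x^2}$. ∎

Fix $Q\in\mathcal Q$. Call a compact set $\Gamma\subset\mathbb T\times[0,\infty]$ *admissible* if it contains a point $(s,h)$ with $h<\infty$, and if $s\in M$ for all such points. Part a) below adapts a standard uniqueness argument (cf. Kim and Pollard, 1990, Lemma 2.6; Pimentel, 2014).

**Lemma 10.** *Let $\Gamma$ be admissible.*

a) *Almost surely, $|Y_s|$ takes a single value $T(\Gamma)$ at all minimizers $(s,h)$ of $h+Z_s$ over $\Gamma$.*

b) *Let $\Gamma_n\to\Gamma$ in Hausdorff distance, and let $Y^n\to Y$ and $Z^n\to Z$ uniformly, almost surely. If $(t_n,h_n)$ minimizes $h+Z_s^n$ over $\Gamma_n$, then $|Y_{t_n}^n|\to T(\Gamma)$ almost surely.*

c) *We have $ET(\Gamma)^2\le v_*$ and $E\cosh(\lambda T(\Gamma))\le e^{\lambda^2v_*/2}$.*

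*Proof.* a) Let $e$ be a nonconstant member of the real orthonormal trigonometric basis. Write $Z_s=\gamma\int e\,\xi_s^2+\tilde Z_s$, where $\gamma=\mathbb Ge$ is standard normal and independent of $\tilde Z$. Given $\tilde Z$, the function

$$x\mapsto\min_{(s,h)\in\Gamma}\Big(h+x\int e\,\xi_s^2+\tilde Z_s\Big)$$

is finite and concave, hence almost surely differentiable at $x=\gamma$. Every minimizer supplies a supergradient $\int e\,\xi_s^2$, so all these numbers agree.

This holds simultaneously for the countably many $e$, and $\int\xi_s^2=v_*$ at every minimizer. Thus any two minimizers satisfy $\xi_s^2=\xi_t^2$ almost everywhere. If $s\ne t$, then $\xi_t-\xi_s$ has no zeros by (1). Hence $\xi_t=-\xi_s$, everywhere by right-continuity, and $Y_t=-Y_s$.

b) Every point of $\Gamma$ is a limit of points of $\Gamma_n$. Passing to the limit in the minimizing inequality shows that every limit point of $(t_n,h_n)$ minimizes $h+Z_s$ over $\Gamma$. Now use a) and the continuity of $Y$.

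c) Approximate $\Gamma$ by finite subsets containing a fixed point with $h<\infty$. Points with $h=\infty$ are never selected. By Proposition 4 a), Theorem 3 applies to the remaining ones. Part b) and dominated convergence give both bounds. ∎

## B Auxiliary result for subsection 3.4

For infinite $M$, we need a lower bound on the gain that is uniform over finite subsets. We use a smoothed minimum and Gaussian integration by parts, a standard device (see, e.g., Chatterjee, 2005).

**Lemma 11.** *If $M$ has at least three points, then $ET^2<v_*$.*

*Proof.* Fix distinct $s_1,s_2,s_3\in M$ in positive cyclic order, and extend them to a finite set $\{s_1,\dots,s_k\}\subset M$. Write $Y_j,Z_j$ for the corresponding variables. For $\beta\ge\log k$, define

$$w_j=\frac{e^{-\beta Z_j}}{\sum_le^{-\beta Z_l}},\qquad b_j=\sum_la_{jl}w_l,\qquad\omega_{ijl}=a_{ij}+a_{jl}+a_{li}.$$

*Step 1: an identity for the gain.* Let $\mathcal D_j=\sum_la_{jl}\,\partial/\partial Z_l$. The weights do not change when a constant is added to all $Z_l$. Two Gaussian integrations by parts therefore give

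$$E[Y_j^2w_j]=v_*Ew_j+E[\mathcal D_j^2w_j].$$

From $\mathcal D_jw_l=-\beta w_l(a_{jl}-b_j)$, we obtain

$$\mathcal D_j^2w_j=\beta^2w_j\Big(2b_j^2-\sum_lw_la_{jl}^2\Big).$$

On the other hand, antisymmetry gives

$$\sum_{i,j,l}w_iw_jw_l\,\omega_{ijl}^2=3\sum_{j,l}w_jw_la_{jl}^2-6\sum_jw_jb_j^2 .$$

Consequently,

$$v_*-E\sum_jw_jY_j^2=\frac{\beta^2}3\,E\sum_{i,j,l}w_iw_jw_l\,\omega_{ijl}^2. \tag{7}$$

*Step 2: comparison with a Hessian determinant.* By Proposition 4 b), the vector $\gamma=\Sigma^{-1/2}(Z_2-Z_1,Z_3-Z_2)^\top$ is standard normal in $\mathbb R^2$. Write

$$Z_s=\langle\gamma,z(s)\rangle+\tilde Z_s,\qquad z(s)=\operatorname{Cov}(\gamma,Z_s),$$

where $\tilde Z$ is continuous and independent of $\gamma$. The points $z(s_1),z(s_2),z(s_3)$ are not collinear, since their successive differences are the columns of $\Sigma^{1/2}$.

The coordinates of $\gamma$ have the form $\mathbb Gg$ with $g$ bounded, and $\|\xi_t^2-\xi_s^2\|_1\le4d(s,t)$. Hence $z$ is Lipschitz on $\mathbb T$, say with constant $L$.

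Let $\tau_{ijl}$ be twice the area of the triangle with vertices $z(s_i),z(s_j),z(s_l)$. For distinct indices, it is at most $L^2$ times the product of the two shorter arc lengths between $s_i,s_j,s_l$. The longest arc has length at least $1/3$, so Proposition 4 b) gives $\tau_{ijl}\le3L^2|\omega_{ijl}|$. If two indices coincide, $\tau_{ijl}=0$.

Consider the convex function

$$\Phi(x)=\frac1\beta\log\sum_j\exp\big(-\beta\langle x,z(s_j)\rangle-\beta\tilde Z_{s_j}\big),\qquad x\in\mathbb R^2 .$$

Its Hessian at $\gamma$ is $\beta$ times the covariance matrix of the $z(s_j)$ under the weights $w_j$. By Cauchy–Binet,

$$\det\nabla^2\Phi(\gamma)=\frac{\beta^2}6\sum_{i,j,l}w_iw_jw_l\,\tau_{ijl}^2 .$$

Hence (7) is at least $\frac2{9L^4}E\det\nabla^2\Phi(\gamma)$.

*Step 3: a bound independent of the finite set and of $\beta$.* Choose $c$ with $\Pr(\|\tilde Z\|\le c)\ge1/2$. Choose a disc with center $y_0$ and radius $2r>0$ inside the triangle with vertices $-z(s_1),-z(s_2),-z(s_3)$.

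On the event $\|\tilde Z\|\le c$, we have $\Phi(0)\le c+1$ and

$$\Phi(x)-\langle x,y\rangle\ge r|x|-c\qquad\text{whenever }|y-y_0|\le r .$$

The left side therefore attains its minimum at some $x$ with $|x|\le\rho:=(2c+1)/r$, and there $\nabla\Phi(x)=y$. So the image of $\{|x|\le\rho\}$ under $\nabla\Phi$ contains a disc of radius $r$. By the area formula,

$$\int_{|x|\le\rho}\det\nabla^2\Phi(x)\,dx\ge\pi r^2 .$$

Since $\gamma$ is independent of $\tilde Z$, it follows that $E\det\nabla^2\Phi(\gamma)\ge r^2e^{-\rho^2/2}/4$. Summarizing,

$$v_*-E\sum_jw_jY_j^2\ge\frac{r^2e^{-\rho^2/2}}{18L^4}>0,$$

where the constant depends only on $Q$ and $s_1,s_2,s_3$. Let $\beta\to\infty$, and then let the finite sets increase to a dense subset of $M$. By Lemma 10 and dominated convergence, the left side tends to $v_*-ET^2$. ∎

## References

Ameijeiras-Alonso, J. and Gijbels, I. (2024). Smoothed circulas: nonparametric estimation of circular cumulative distribution functions and circulas. *Bernoulli*, 30.

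Charlier, B. (2013). Necessary and sufficient condition for the existence of a Fréchet mean on the circle. *ESAIM Probab. Stat.*, 17.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Di Marzio, M., Panzera, A., and Taylor, C. C. (2012). Smooth estimation of circular cumulative distribution functions and quantiles. *J. Nonparametr. Stat.*, 24.

Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.*, 67.

Hundrieser, S., Eltzner, B., and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18.

Klar, B., Milošević, B., and Obradović, M. (2024). Nonparametric estimation on the circle based on Fejér polynomials. arXiv:2411.19138.

Kuiper, N. H. (1960). Tests concerning random points on a circle. *Nederl. Akad. Wetensch. Proc. Ser. A*, 63.

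McKilliam, R. G., Quinn, B. G., and Clarkson, I. V. L. (2012). Direction estimation by minimum squared arc length. *IEEE Trans. Signal Process.*, 60.

Miyazaki, R. (2026). Inference for Fréchet mean sets. arXiv:2610.18646.

Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.

Phadia, E. G. (1973). Minimax estimation of a cumulative distribution function. *Ann. Statist.*, 1.

Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.*, 51.

Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. In *Adaptive Statistical Procedures and Related Topics*. IMS.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Watson, G. S. (1961). Goodness-of-fit tests on a circle. *Biometrika*, 48.
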